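# CKP Inequalities with Rényi Divergence Powers: Student's Law, Sums and Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best constant in the inequality which bounds the shift of an expectation by the square root of the Rényi divergence power (Tsallis distance) of order $\alpha$. For $1<\alpha<2$ it is described exactly by comparison with Student's law with $2/(\alpha-1)$ degrees of freedom. Its square is subadditive on independent sums for $1<\alpha\le 2$ and for no larger order. For $1<\alpha<2$ the normalized constant, if finite, decreases to the standard deviation in the central limit theorem. For $1<\alpha\le 3/2$ we prove a Bernstein-type inequality with optimal constants for martingales whose increments and total conditional variance are bounded above. It is applied to transport-entropy inequalities on products of bounded metric spaces.

Contents:

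1. Introduction
2. Student's law as an extremal distribution
3. Sums and martingales
4. Transport-entropy inequalities
5. Linearization and moment bounds
6. Proof of Theorems 2.1–2.2
7. Proof of Theorem 2.4
8. Subadditivity. Proof of Theorem 3.1
9. Proof of Theorem 3.2
10. Gamma distributions
11. Proof of Theorem 3.3

## 1. Introduction

Throughout, random variables are defined on a probability space $(E,\mathcal E,\mu)$, and $\mathbb E$ and $\|\cdot\|_p$ refer to $\mu$. For a probability measure $\nu$ with density $f=d\nu/d\mu$, the Rényi divergence power of order $\alpha>1$ is
$$
T_\alpha=T_\alpha(\nu\|\mu)=\frac{\mathbb E f^\alpha-1}{\alpha-1}.
$$
It is non-decreasing in $\alpha$ and dominates the Kullback–Leibler distance $T_1=D=\mathbb E f\log f$. We write $\beta=\alpha/(\alpha-1)$.

Given a random variable $X$ with mean zero, consider the Csiszár–Kullback–Pinsker (CKP) type inequality
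$$
\Big|\int X\,d\nu\Big|\le K\sqrt{T_\alpha(\nu\|\mu)},\tag{1.1}
$$
where $\nu\ll\mu$ is any probability measure for which the integral exists.

The case $\alpha=1$ is well understood. By the argument of Bobkov and Götze [B-G], (1.1) holds with $K^2=2\sigma^2$ if and only if $\mathbb E e^{tX}\le e^{\sigma^2t^2/2}$ for all $t$. Hence the normal law is extremal, and the best $K^2$ is subadditive on independent sums. However, this constant does not improve under normalized summation of i.i.d. copies, so it may stay far above the variance. For a sum $S$ with variance $V$ and independent centered terms bounded by $b$, one has instead the Bernstein-type bound
$$
\int S\,d\nu\le\sqrt{2VD}+\frac b3\,D\tag{1.2}
$$
(cf. [F], [B-L-M]). It cannot be brought to the form (1.1) with $K$ depending on $V$ and $b$ only, since Poisson laws are not subgaussian.

For $\alpha>1$, the inequality (1.1) was studied by Bobkov and Ding [B-Di] and by Bobkov and Duggal [B-Du]. In terms of the quantities $K_p=K_p(X)$ given by
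$$
K_p^{2p-2}=\sup_{r>0}\ r^{p-2}\,\mathbb E\,|X|^p1_{\{|X|\ge r\}},\qquad p\ge2,
$$
Theorem 2.3 of [B-Du] states that, for $1<\alpha\le2$, the best constant satisfies
$$
\tfrac14\,\beta^{-\beta}K_\beta\le K\le2\beta^\beta K_\beta.\tag{1.3}
$$
For general divergences, Agrawal and Horel [A-H] characterize such inequalities through a generalized log-Laplace transform, which is defined by a variational problem. Esposito and Gastpar [E-G] treat sums by assuming a summation rule for a dual functional, which they verify for $D$ and for the $\chi^2$-distance. Analogous constants for Rényi divergences of order below one appear in [E-V-G].

We ask which law takes the place of the normal law in (1.1), and what happens to the best constant under summation. The extremal law turns out to be Student's. Since it is heavier than the normal law, summation now improves the constant and drives it down to the value dictated by the variance. In particular, (1.2) has a sharp analog with no linear term (Theorem 3.3).

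## 2. Student's Law as an Extremal Distribution

For a mean zero random variable $X$, let $\sigma_\alpha^+(X)$ be the least $\sigma\in[0,\infty]$ such that
$$
\int X\,d\nu\le\sigma\sqrt{\frac2\alpha\,T_\alpha(\nu\|\mu)}\tag{2.1}
$$
for all $\nu$ as above. Put $\sigma_\alpha(X)=\max\{\sigma_\alpha^+(X),\sigma_\alpha^+(-X)\}$, so that the best constant in (1.1) is $K=\sqrt{2/\alpha}\,\sigma_\alpha(X)$. With this normalization, $\sigma_1^2$ is the subgaussian constant and $\sigma_2^2$ is the variance.

For $1<\alpha<2$, that is, $\beta>2$, let $Y$ have a density proportional to
$$
(2\beta-4+y^2)^{-(\beta-1/2)},\qquad y\in\mathbb R.
$$
This is Student's law with $2\beta-2=2/(\alpha-1)$ degrees of freedom, scaled to have variance one.

**Theorem 2.1.** *Let $1<\alpha<2$, $\sigma>0$ and $\mathbb EX=0$. The inequality (2.1) holds for all $\nu$ if and only if*
$$
\mathbb E\,(a+X)_+^\beta\le\mathbb E\,(a+\sigma Y)_+^\beta\quad\text{for all }a\in\mathbb R.\tag{2.2}
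$$
*The right-hand side equals $z^\beta+\frac\beta2\sigma^2z^{\beta-2}$, where $z=\frac12\big(a+\sqrt{a^2+(2\beta-4)\sigma^2}\,\big)$.*

The relation (2.2) is stochastic dominance of order $\beta+1$, in the terminology of Pinelis [P2]. Student's law gives equality in (2.1) for every value of the shift, and this property characterizes it.

**Theorem 2.2.** *Let $1<\alpha<2$. For every $t\in\mathbb R$,*
$$
f_t=\Big(1+\frac{tY-(2-\alpha)\,t^2/2}{\beta-1}\Big)_+^{\beta-1}
$$
*is the density of a probability measure $\nu_t$ with $\int Y\,d\nu_t=t$ and $T_\alpha(\nu_t\|\mu)=\alpha t^2/2$. A mean zero random variable $X$ satisfies*
$$
\inf\Big\{T_\alpha(\nu\|\mu):\int X\,d\nu=t\Big\}=\frac{\alpha t^2}2\quad\text{for all }t>0\tag{2.3}
$$
*if and only if it has the law of $Y$.*

Formally, as $\alpha\to1$, $f_t$ turns into the density $e^{tY-t^2/2}$ of a Gaussian shift.

For $p>\beta$, the function $x_+^p$ is a multiple of $\int_0^\infty(x-r)_+^\beta\,r^{p-\beta-1}dr$. Applying (2.2) to $X$ and $-X$, we obtain sharp moment bounds.

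**Corollary 2.3.** *If $1<\alpha<2$, $\beta\le p<2\beta-2$ and $\mathbb EX=0$, then $\|X\|_p\le\|Y\|_p\,\sigma_\alpha(X)$, with equality for $X=Y$.*

One can also remove the dependence on $\beta$ from the constants in (1.3), by using all the $K_p$ up to $p=\beta$. Put
$$
N_\beta(X)=\sup_{2\le p\le\beta}\frac{K_p(X)}{\sqrt p}.
$$

**Theorem 2.4.** *For $1<\alpha\le2$, the best constant in (1.1) satisfies*
$$
N_\beta(X)\le K\le15\,N_\beta(X).
$$
*Moreover, for every measurable weight $w\ge0$,*
$$
\|w(\nu-\mu)\|_{\rm TV}=\mathbb E\,w|f-1|\le15\,N_\beta(w)\sqrt{T_\alpha}.\tag{2.4}
$$

Since $N_\beta(w)\le\|w\|_{2\beta-2}$, this strengthens Theorem 2.2 of [B-Du] for $\alpha<2$, where the factor is $4\beta^\beta\|w\|_{2\beta-2}$.

## 3. Sums and Martingales

We write $S_n=X_1+\dots+X_n$.

**Theorem 3.1.** *Let $\alpha>1$. The inequality*
$$
\sigma_\alpha^2(S_n)\le\sigma_\alpha^2(X_1)+\dots+\sigma_\alpha^2(X_n)\tag{3.1}
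$$
*holds for all $n$ and all independent mean zero $X_i$ if and only if $\alpha\le2$.*

The positive part is a short consequence of the tensorization theorem of Latała and Oleszkiewicz [L-O]. For identically distributed summands, (3.1) is an equality when $\alpha=1$ or $\alpha=2$. The intermediate orders behave differently.

**Theorem 3.2.** *Let $1<\alpha<2$. Let $X_i$ be independent copies of $X$, where $\mathbb EX=0$, $\mathbb EX^2=1$ and $\sigma_\alpha(X)<\infty$. Put $Z_n=S_n/\sqrt n$.*

*a) The sequence $\sigma_\alpha(Z_n)$ is non-increasing and tends to $1$.*

*b) If $\mathbb EX^4<\infty$, which is automatic for $\alpha<3/2$, then*
$$
\sigma_\alpha^2(Z_n)=1+\frac{\beta-2}{9n}\,(\mathbb EX^3)^2+o\Big(\frac1n\Big).\tag{3.2}
$$
*If in addition $\mathbb EX^3=0$, then $\sigma_\alpha(Z_n)=1$ for all sufficiently large $n$.*

By (3.2), $\sigma_\alpha^2(S_n)$ exceeds the variance by a bounded amount only. Our main result is a non-asymptotic form of this fact, with the same constant.

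**Theorem 3.3.** *Let $X_1,\dots,X_n$ be martingale differences with respect to a filtration $(\mathcal F_i)$. Assume that, for some constants $b,V>0$, almost surely*
$$
X_i\le b\quad(1\le i\le n),\qquad\sum_{i=1}^n\mathbb E\,(X_i^2\,|\,\mathcal F_{i-1})\le V.
$$
*If $1<\alpha\le3/2$, then for every $\nu\ll\mu$,*
$$
\int S_n\,d\nu\le\Big(V+\frac{\beta-2}9\,b^2\Big)^{1/2}\sqrt{\frac2\alpha\,T_\alpha(\nu\|\mu)}.\tag{3.3}
$$
*For each such $\alpha$, neither the coefficient of $V$ nor that of $b^2$ can be decreased, even for i.i.d. summands with $|X_i|\le b$. If $3/2<\alpha\le2$, then (3.3) holds with $1/9$ in place of $(\beta-2)/9$.*

For $3/2<\alpha<2$ we do not determine the best coefficient of $b^2$. The proof shows that it lies between $(\beta-2)/9$ and $1/9$.

## 4. Transport-Entropy Inequalities

Suppose now that $(E,\rho)$ is a separable metric space and that $\mu,\nu$ are Borel probability measures with finite first moments. By Kantorovich duality, the best constant $\sigma=\sigma_\alpha(\mu)$ in
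$$
W_1(\mu,\nu)\le\sigma\sqrt{\frac2\alpha\,T_\alpha(\nu\|\mu)}\tag{4.1}
$$
is the supremum of $\sigma_\alpha(u)$ over all $1$-Lipschitz functions $u$ with mean zero. Thus, for $1<\alpha<2$, (4.1) holds exactly when every such $u$ satisfies (2.2). This is the counterpart of the criterion in [B-G], with no loss in the constant.

Equip $E^n$ with the metric $\sum_i\rho(x_i,y_i)$. For $\alpha=1$ it is known that $\sigma_1^2(\mu^n)=n\,\sigma_1^2(\mu)$, cf. [A-B-S], [B-H-T]. For $1<\alpha\le2$ on bounded spaces, the growth is governed instead by the spread constant of Alon, Boppana and Spencer,
$$
s^2(\mu)=\sup\{{\rm Var}_\mu(u):\|u\|_{\rm Lip}\le1\}.
$$

**Corollary 4.1.** *If $E$ has finite diameter $\Delta$ and $1<\alpha\le2$, then for all $n$,*
$$
n\,s^2(\mu)\le\sigma_\alpha^2(\mu^n)\le n\,s^2(\mu)+\frac{\max(\beta-2,1)}9\,\Delta^2.
$$

**Proof.** Let $u$ be $1$-Lipschitz on $E^n$. Given $x_1,\dots,x_{i-1}$, the $i$-th difference of its Doob martingale is a centered $1$-Lipschitz function of $x_i$. It is therefore bounded by $\Delta$ and has conditional variance at most $s^2(\mu)$, so Theorem 3.3 applies. For the lower bound, apply $\sigma_\alpha(u)\ge\|u\|_2$ (Lemma 5.4) to functions of the form $u=\sum_iv(x_i)$. $\square$

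For the Bernoulli measure on $\{0,1\}$ with weights $p\ne q$, this gives $\sigma_\alpha^2(\mu^n)=npq+O(1)$, uniformly in $p$. In comparison, $\sigma_1^2(\mu^n)=\frac{n(p-q)}{2\log(p/q)}$, which is much larger than $npq$ for small $p$.

## 5. Linearization and Moment Bounds

The following notation is used in all the proofs:
$$
k=\beta-1=\frac1{\alpha-1},\qquad\gamma=2-\alpha=1-\frac1k,\qquad\alpha k=\beta.
$$
Introduce the conjugate convex functions
$$
\varphi(y)=\frac k\alpha\big(y^\alpha-1-\alpha(y-1)\big)\quad(y\ge0),\qquad
\psi(s)=\frac1\alpha\Big[\Big(1+\frac sk\Big)_+^\beta-1\Big]\quad(s\in\mathbb R).
$$
Thus $\varphi(1)=\varphi'(1)=0$ and $\varphi''(y)=y^{-\gamma}$. For a probability density $f$, put $H(f)=\mathbb E\varphi(f)=T_\alpha/\alpha$. For a mean zero $X$, define
$$
L_X(t)=\sup_f\,\big[t\,\mathbb EfX-H(f)\big],\qquad M_X(a)=\mathbb E\,(a+X)_+^\beta,
$$
where $f$ runs over the densities with $\mathbb Ef|X|<\infty$. Optimization in $t$ gives
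$$
\sigma_\alpha^+(X)^2=\sup_{t>0}\frac{2L_X(t)}{t^2},\qquad\sigma_\alpha^2(X)=\sup_{t\ne0}\frac{2L_X(t)}{t^2}.\tag{5.1}
$$

Here and in (2.1), bounded densities suffice, as one sees by normalizing $f1_{\{f\le N\}}$ and letting $N\to\infty$. Replacing $f$ by $\mathbb E(f|X)$ does not increase $H$, so all these quantities depend only on the law of $X$.

The first lemma is a known duality formula, cf. [B-Du, Section 4] and [A-H].

**Lemma 5.1.** *Let $\alpha>1$, $t>0$ and $\mathbb EX_+^\beta<\infty$. Then*
$$
L_X(t)=\min_c\,\big[\mathbb E\psi(tX+c)-c\big]
=\min_a\Big[\frac1\alpha\Big(\frac tk\Big)^\beta M_X(a)-ta\Big]+k-\frac1\alpha.\tag{5.2}
$$
*The supremum defining $L_X(t)$ is attained at a density proportional to $(a+X)_+^k$ for some $a$.*

**Proof.** Young's inequality $f\cdot(tX+c)\le\varphi(f)+\psi(tX+c)$ gives
$$
t\,\mathbb EfX-H(f)\le\mathbb E\psi(tX+c)-c.
$$
Equality holds for $f=(1+(tX+c)/k)_+^k$, and by continuity $c$ can be chosen so that $\mathbb Ef=1$. The second formula results from the substitution $c=ta-k$. $\square$

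**Lemma 5.2.** *Let $X$ and $X'$ have mean zero and positive parts in $L^\beta$. Then $L_X\le L_{X'}$ on $(0,\infty)$ if and only if $M_X\le M_{X'}$ on $\mathbb R$.*

**Proof.** By (5.2), the first relation says that
$$
\min_a\,[M_X(a)-ya]\le\min_a\,[M_{X'}(a)-ya]\quad\text{for all }y>0.
$$
This clearly follows from the second one. Conversely, let $M_X(a_0)>0$ and take $y=M_X'(a_0)>0$. By convexity, the left minimum is attained at $a_0$, and hence $M_X(a_0)\le M_{X'}(a_0)$. If $M_X(a_0)=0$, there is nothing to prove. $\square$

**Lemma 5.3.** *Let $1<\alpha\le2$. If $\int X\,d\nu\le K\sqrt{T_\alpha}$ for all $\nu$, then*
$$
r^{\beta-2}\,\mathbb E\,X^\beta1_{\{X\ge r\}}\le(kK^2)^k\quad\text{for all }r>0.\tag{5.3}
$$

**Proof.** Let $I$ be the indicator of $\{r\le X\le N\}$, which we may assume to have positive measure. Put $A=\mathbb EX^kI$, $B=\mathbb EX^\beta I$ and $f=X^kI/A$. Then $x=\mathbb EfX=B/A\ge r$ and $\mathbb Ef^\alpha=x^\alpha B^{-1/k}$. The hypothesis gives $x^2\le kK^2x^\alpha B^{-1/k}$, that is, $x^{k-1}B\le(kK^2)^k$. Now use $x\ge r$ and let $N\to\infty$. $\square$

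**Lemma 5.4.** *If $\mathbb EX=0$, then $\sigma_\alpha^+(X)$ is non-increasing in $\alpha\in(1,2]$, and $\sigma_2^+(X)=\|X\|_2$.*

**Proof.** As in [B-Du, Section 9], testing (2.1) on $f=1+\varepsilon h$ with bounded centered $h$ and letting $\varepsilon\to0$ gives $\|X\|_2\le\sigma_\alpha^+(X)$. Cauchy's inequality gives equality for $\alpha=2$.

Let $\alpha<\alpha'<2$ and $\lambda=(2-\alpha')/(2-\alpha)\in(0,1)$. Since $1+\lambda(y-1)\ge y^\lambda$, a comparison of second derivatives shows that
$$
\varphi_\alpha(1+\lambda(y-1))\le\lambda^2\varphi_{\alpha'}(y),\qquad y\ge0.
$$
Applying (2.1) of order $\alpha$ to the density $1+\lambda(f-1)$ and dividing by $\lambda$, we get (2.1) of order $\alpha'$ for $f$, with the same $\sigma$. $\square$

## 6. Proof of Theorems 2.1–2.2

Here $k>1$. The argument rests on the partial moment of $Y$ whose order is half the number of degrees of freedom. Other relations between partial moments of Student's law can be found in [B-M-P].

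**Lemma 6.1.** *With $z=\frac12\big(a+\sqrt{a^2+2k-2}\,\big)$, we have*
$$
\mathbb E\,(a+Y)_+^k=z^k,\qquad M_Y(a)=z^\beta+\frac\beta2\,z^{\beta-2}.\tag{6.1}
$$

**Proof.** Put $\tau^2=2k-2$, $d=\sqrt{a^2+\tau^2}$ and $I=\int_{\mathbb R}(1+y^2)^{-k-1/2}dy$. Under the substitution $a+y=s^2$,
$$
\tau^2+y^2=s^2\big[(s-d/s)^2+2(d-a)\big].
$$
The classical Cauchy–Schlömilch identity states that $\int_0^\infty F((s-d/s)^2)\,ds=\int_0^\infty F(s^2)\,ds$ for $d>0$ and measurable $F\ge0$. It gives
$$
\int_{\mathbb R}\frac{(a+y)_+^k\,dy}{(\tau^2+y^2)^{k+1/2}}
=2\int_0^\infty\frac{ds}{[(s-d/s)^2+2(d-a)]^{k+1/2}}=\frac I{(2(d-a))^k}.
$$
Dividing by the normalizing constant $\tau^{-2k}I$, we obtain $((a+d)/2)^k=z^k$.

The second formula follows by integrating $M_Y'(a)=\beta z^k$ from $-\infty$, using $a=z-\frac{k-1}{2z}$. $\square$

**Proof of Theorems 2.1–2.2.** Given $t>0$, choose $a$ so that $z=k/t$. Then $f_t=(a+Y)_+^k/z^k$ is a density, and (6.1) yields
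$$
\mathbb Ef_tY=\frac{M_Y(a)}{z^k}-a=\frac kz=t,\qquad
H(f_t)=\frac k\alpha\Big(\frac{M_Y(a)}{z^\beta}-1\Big)=\frac{t^2}2.
$$
The case $t<0$ follows by symmetry. The density $f_t$ has the form $(1+(tY+c)/k)_+^k$, so it is the maximizer from the proof of Lemma 5.1. Therefore
$$
L_Y(t)=t^2/2.
$$

By (5.1), the inequality (2.1) is thus equivalent to $L_X\le L_{\sigma Y}$ on $(0,\infty)$. Both (2.1) and (2.2) imply that $\mathbb EX_+^\beta<\infty$, the former by Lemma 5.3. Theorem 2.1 now follows from Lemma 5.2.

We have also shown that $Y$ satisfies (2.3). Conversely, (2.3) implies $L_X=L_Y$ on $(0,\infty)$, so $M_X=M_Y$ by Lemmas 5.3 and 5.2. Repeated differentiation gives $\mathbb E(a+X)_+^\delta=\mathbb E(a+Y)_+^\delta$ for all $a$, with some $\delta\in(0,1]$. Hence $\mathbb Eg(a+X)=\mathbb Eg(a+Y)$ for the integrable function
$$
g(x)=(x+1)_+^\delta-2x_+^\delta+(x-1)_+^\delta.
$$
Its Fourier transform has modulus $2\Gamma(1+\delta)(1-\cos\xi)\,|\xi|^{-1-\delta}$, which is positive almost everywhere. Consequently $X$ and $Y$ have the same characteristic function. $\square$

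## 7. Proof of Theorem 2.4

**Lower bound.** Apply (5.3) to $X$ and $-X$. Since $2^{1/k}\le1+1/k$ for $k\ge1$, we get $K_\beta^2\le2^{1/k}kK^2\le\beta K^2$. By the monotonicity of $T_\alpha$, (1.1) holds with the same $K$ for all orders in $[\alpha,2]$. Hence $K_p^2\le pK^2$ for $2\le p\le\beta$.

**Upper bound.** It suffices to prove (2.4), which we then apply to $w=|X|$. We may assume that $N_\beta(w)=1$, so that
$$
\mathbb E\,w^p1_{\{w\ge r\}}\le p^{p-1}r^{2-p},\qquad2\le p\le\beta,\ \ r>0.\tag{7.1}
$$
With $r^2=ep$, this gives
$$
\mathbb E\,w^21_{\{w^2\ge ep\}}\le p\,e^{2-p},\qquad\mu\{w^2\ge ep\}\le e^{1-p}.\tag{7.2}
$$
Put $w_0=w1_{\{w^2<e\beta\}}$, $w_1=w-w_0$ and $A=\{f\le2^\beta\}$. Then
$$
\mathbb E\,w|f-1|\le\mathbb E\,w_0|f-1|+\mathbb E\,w_1|f-1|1_A+\mathbb E\,wf1_{A^c}.\tag{7.3}
$$

By (7.2), $\mu\{w_0^2\ge ep\}\le e^{2-p}$ for all $p>0$, whence $\mathbb E\exp(w_0^2/(2e))\le2e$. Bolley and Villani [B-V] proved that
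$$
\mathbb E\,v|f-1|\le(1+\log\mathbb Ee^{v^2})^{1/2}\sqrt{2D}\quad\text{for every }v\ge0.
$$
With $v=w_0/\sqrt{2e}$, this bounds the first term in (7.3) by $6\sqrt{T_\alpha}$.

Since $\varphi''\ge2^{-\beta}$ on $(0,2^\beta]$, we have $(f-1)^2\le2^{\beta+1}\varphi(f)$ on $A$. By Cauchy's inequality and (7.2), the second term is at most
$$
\big(2e^2\beta\,(2/e)^\beta\,T_\alpha\big)^{1/2}\le4.5\sqrt{T_\alpha},
$$
where we used $\beta(2/e)^\beta\le1.2$.

On $A^c$ we have $\varphi(f)\ge\frac k\alpha(1-\alpha2^{-\alpha})f^\alpha\ge\frac{2k}{5\alpha}f^\alpha$. Hence $J=\mathbb Ef^\alpha1_{A^c}$ satisfies $\beta J\le5T_\alpha$, and we may assume that $0<J<\infty$. Splitting according to whether $w<r$, and using Hölder's inequality with (7.1), we bound the third term by
$$
r+J^{1/\alpha}\big(\beta^{\beta-1}r^{2-\beta}\big)^{1/\beta}.
$$
For $r=\sqrt{\beta J}$ this equals $2\sqrt{\beta J}\le4.5\sqrt{T_\alpha}$. The three bounds add up to (2.4). $\square$

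## 8. Subadditivity. Proof of Theorem 3.1

Let $f\ge0$ be a bounded function on a product of $n$ probability spaces, and let $f_i$ be its average over the $i$-th coordinate. Latała and Oleszkiewicz [L-O] proved that, for $1<\alpha\le2$,
$$
\mathbb Ef^\alpha-(\mathbb Ef)^\alpha\le\sum_{i=1}^n\big(\mathbb Ef^\alpha-\mathbb Ef_i^\alpha\big).
$$
For a density $f$, this is the Han-type inequality $\sum_iH(f_i)\le(n-1)H(f)$. We use it in a leave-one-out argument, like the one behind the monotonicity of entropy [A-B-B-N].

**Lemma 8.1.** *If $1<\alpha\le2$, $n\ge2$, and the $X_i$ are independent with mean zero, then*
$$
(n-1)\,L_{S_n}(t)\le\sum_{i=1}^nL_{S_n-X_i}(t),\qquad t\in\mathbb R.
$$

**Proof.** Realize the $X_i$ as coordinates on a product space. For a bounded density $f$,
$$
(n-1)\big[t\,\mathbb EfS_n-H(f)\big]\le\sum_{i=1}^n\big[t\,\mathbb Ef_i(S_n-X_i)-H(f_i)\big],
$$
and each $f_i$ is a density. $\square$

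For i.i.d. summands with mean zero and variance one, put
$$
q_n(t)=\frac{2L_{S_n}(t)}{nt^2},\qquad\text{so that}\quad\sigma_\alpha^2(Z_n)=\sup_{t\ne0}q_n(t).
$$
We need the behavior of $q_n$ near the origin. For $\alpha=1$ this is the usual cumulant expansion, in which the last term of (8.1) below is absent.

**Lemma 8.2.** *Let $\alpha>1$, $m=\max(4,\beta)$, $\mathbb E|X_1|^m<\infty$ and $\kappa=\mathbb EX_1^3$. As $n\to\infty$ and $nt^2\to0$,*
$$
q_n(t)=1+\frac{\gamma\kappa}3\,t-\Big(\frac\gamma{4k}+o(1)\Big)\,nt^2.\tag{8.1}
$$

**Proof.** Write
$$
\psi(s)=s+\frac{s^2}2+\frac\gamma6\,s^3+\frac{\gamma(1-2/k)}{24}\,s^4+s^4\omega(s),
$$
where $\omega(s)\to0$ as $s\to0$ and $|\omega(s)|\le C(1+|s|^{m-4})$. Put $v=nt^2$ and $W=tS_n=\pm\sqrt v\,Z_n$. Then $\mathbb EW^2=v$ and $\mathbb EW^3=\kappa tv$.

By the convergence of moments in the central limit theorem, $\mathbb EZ_n^4\to3$ and the sequence $|Z_n|^m$ is uniformly integrable. Therefore, for every fixed $\xi\in\mathbb R$,
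$$
\frac1{v^2}\Big[\mathbb E\psi(W+\xi v)-\xi v-\frac v2-\frac{\gamma\kappa tv}6\Big]\longrightarrow\frac{\xi^2}2+\frac{\gamma\xi}2+\frac{\gamma(1-2/k)}8.
$$
The left-hand side is convex in $\xi$, and the limit tends to infinity with $|\xi|$. Hence the minima over $\xi$ converge to the minimum of the limit, which is $-\gamma/(8k)$. By (5.2), this is (8.1). $\square$

**Proof of Theorem 3.1.** For $\alpha\le2$, combine Lemma 8.1 for two summands with (5.1), and use induction.

Let $\alpha>2$, so that $\gamma<0$ and $\beta<2$. Lemma 8.2 for normal summands shows that $\sigma_\alpha(Z)>1$ for a standard normal $Z$.

The function $h(s)=(\psi(s)+\psi(-s))/s^2$ is bounded on $(0,\infty)$, with $h(0+)=1$ and $h(\infty)=0$. Let $X$ be symmetric, with $|X|$ having a density proportional to $x^{-3}$ on $[1,e^\ell]$. Taking $c=0$ in (5.2), we get
$$
\frac{2L_X(t)}{t^2\,\mathbb EX^2}\le\frac1\ell\int_0^\ell h(|t|e^s)\,ds.
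$$
For any $\delta>0$, the integrand exceeds $1+\delta$ only within an interval whose length does not depend on $t$ or $\ell$. Hence $\sigma_\alpha(X)<\sigma_\alpha(Z)\,\|X\|_2$ when $\ell$ is large. Rescale this $X$ to have variance one.

If (3.1) were true, the normalized sums of copies of $X$ would satisfy $L_{Z_n}(t)\le\sigma_\alpha^2(X)\,t^2/2$. Since $X$ is bounded, the convex functions $c\mapsto\mathbb E\psi(tZ_n+c)-c$ converge pointwise to their Gaussian counterpart. As above, their minima converge too, that is, $L_{Z_n}(t)\to L_Z(t)$. This would give $\sigma_\alpha(Z)\le\sigma_\alpha(X)$, a contradiction. $\square$

## 9. Proof of Theorem 3.2

By Lemma 8.1, $q_n(t)$ is non-increasing in $n$ for each $t\ne0$, and so is $\sigma_\alpha(Z_n)$. By Lemma 5.4, $\sigma_\alpha(Z_n)\ge1$. We first treat $t$ away from the origin.

**Lemma 9.1.** *Under the assumptions of Theorem 3.2, $\sup_{|t|\ge\delta}q_n(t)\to0$ for every $\delta>0$.*

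**Proof.** Replacing $X$ by $-X$ if necessary, we may assume that $t\ge\delta$. Fix $\eta>0$ and put $r=\eta nt$. Below, $C$ does not depend on $n$ or $t$. Taking $a=-r$ in (5.2), we get
$$
q_n(t)\le2\eta+\frac{2k}{n\delta^2}+C\,n^{1-\beta}r^{\beta-2}\,\mathbb E\,(S_n-r)_+^\beta.\tag{9.1}
$$
Lemma 5.3 gives $\mathbb E|X|^\beta1_{\{|X|>x\}}\le Cx^{2-\beta}$ for all $x>0$. Consequently,
$$
\mathbb EX^21_{\{|X|>x\}}\le Cx^{4-2\beta},\quad\mu\{|X|>x\}\le Cx^{2-2\beta},\quad\mathbb E|X|^{2\beta}1_{\{|X|\le x\}}\le Cx^2.\tag{9.2}
$$

Write $S_n=S'+S''$, where $S'$ and $S''$ are the centered sums of $X_i1_{\{|X_i|\le r\}}$ and $X_i1_{\{|X_i|>r\}}$. Then $(S_n-r)_+\le(S')^2/r+|S''|$. Rosenthal's inequality [R] states that, for centered i.i.d. $\xi_i$ and $p\ge2$,
$$
\mathbb E|\xi_1+\dots+\xi_n|^p\le C_p\big(n\,\mathbb E|\xi_1|^p+(n\,\mathbb E\xi_1^2)^{p/2}\big).
$$
We apply it to $S'$ with $p=2\beta$ and to $S''$ with $p=\beta$, and obtain
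$$
\mathbb E\,(S_n-r)_+^\beta\le C\big(n^\beta r^{-\beta}+n\,r^{2-\beta}+n^{\beta/2}r^{\beta(2-\beta)}\big).
$$
So the last term in (9.1) is at most
$$
C\big(n\,r^{-2}+n^{2-\beta}+n^{1-\beta/2}r^{-(\beta-1)(\beta-2)}\big).
$$
As $\beta>2$ and $r\ge\eta\delta n$, this tends to zero uniformly in $t$. Finally, $\eta$ is arbitrary. $\square$

**Proof of a).** We have $L_X(t)\le\mathbb E\psi(tX)$ and $|\psi(s)-s|\le C(s^2+|s|^\beta)$. Dominated convergence gives $\limsup_{t\to0}q_1(t)\le1$. Since $q_n\le q_1$, the claim follows from Lemma 9.1.

**Proof of b).** If $\alpha<3/2$, then $2\beta-2>4$, so the fourth moment is finite by (9.2). In all cases $\mathbb E|X|^\beta<\infty$, and Lemma 8.2 applies.

Fix $R>4k|\kappa|/3$. Uniformly in $0<|y|\le2R$,
$$
n\big(q_n(y/n)-1\big)=\frac{\gamma\kappa}3\,y-\Big(\frac\gamma{4k}+o(1)\Big)y^2.\tag{9.3}
$$
By the choice of $R$, there is $j_0$ such that $q_j(y/j)<1$ whenever $j\ge j_0$ and $R\le|y|\le2R$.

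If $R/n\le|t|\le R/j_0$, put $j=\lceil R/|t|\rceil$. Then $j_0\le j\le n$ and $R\le j|t|\le2R$, so $q_n(t)\le q_j(t)<1$. For $|t|\ge R/j_0$, Lemma 9.1 gives $q_n(t)<1$ once $n$ is large. Thus, for large $n$,
$$
\sigma_\alpha^2(Z_n)=\max\Big\{1,\ \sup_{0<|y|\le R}q_n(y/n)\Big\}.
$$
The limiting polynomial in (9.3) attains its maximum $\gamma k\kappa^2/9=(\beta-2)\kappa^2/9$ at $y=2k\kappa/3$. This proves (3.2). If $\kappa=0$, the right-hand side of (9.3) is negative for all large $n$, and then $\sigma_\alpha(Z_n)=1$. $\square$

## 10. Gamma Distributions

Fix $\theta>0$. Let $(\Gamma_s)_{s\ge0}$ be the standard gamma process, so that $\Gamma_s$ has density $y^{s-1}e^{-y}/\Gamma(s)$ on $(0,\infty)$. Then
$$
G_v=\theta\,\Gamma_{v/\theta^2}-v/\theta,\qquad v\ge0,
$$
is a Lévy process with $\mathbb EG_v=0$ and $\mathbb EG_v^2=v$. The next statement is the main step towards Theorem 3.3.

**Proposition 10.1.** *If $1<\alpha\le3/2$, then for all $V>0$,*
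$$
\sigma_\alpha^+(G_V)^2\le V+\frac49\,(\beta-2)\,\theta^2.
$$

Here $k\ge2$. Write $G=G_V$ and $m_p=m_p(a)=\mathbb E(a+G)_+^p$, with $m_0=\mu\{a+G>0\}$. Put $\bar m_p=m_p/m_k$. By Lemma 5.1, only the densities $g_a=(a+G)_+^k/m_k$ need to be considered. They produce the shifts
$$
x=x(a)=\mathbb Eg_aG=\bar m_{k+1}-a.
$$

**Lemma 10.2.** *For every $a\in\mathbb R$, we have $x>0$ and*
$$
x(a+x)\le P(x),\qquad\text{where}\quad P(x)=kV+(k-1)\,\theta x+\frac{x^2}k.\tag{10.1}
$$

**Proof.** Integration by parts gives the gamma Stein identity
$$
\mathbb E\,Gh(G)=\mathbb E\,(V+\theta G)\,h'(G),
$$
in which $V+\theta G>0$ almost surely. We use it with $h(y)=(a+y)_+^p$, $p\ge1$. The choice $p=k$ shows that $x>0$. With $d=V-\theta a$, the identity reads
$$
m_{p+1}-a\,m_p=p\,(d\,m_{p-1}+\theta\,m_p).
$$
For $p=k$ and $p=k-1$ it gives
$$
d\,\bar m_{k-1}=\frac xk-\theta,\qquad1-\big(a+(k-1)\theta\big)\bar m_{k-1}=(k-1)\,d\,\bar m_{k-2}.
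$$
Multiply the second equality by $d$, which may have either sign. By Cauchy's inequality $\bar m_{k-2}\ge\bar m_{k-1}^2$, so
$$
d-\big(a+(k-1)\theta\big)\Big(\frac xk-\theta\Big)=(k-1)\,d^2\,\bar m_{k-2}\ge(k-1)\Big(\frac xk-\theta\Big)^2.
$$
This simplifies to $kV-ax\ge(k-1)\,x\,(x/k-\theta)$, which is (10.1). $\square$

**Proof of Proposition 10.1.** Put $J=J(a)=\mathbb Eg_a^\alpha=m_{k+1}/m_k^\alpha$. Since $m_p'=p\,m_{p-1}$,
$$
x'(a)=k\,(1-\bar m_{k+1}\bar m_{k-1}),\qquad
(\log J)'(a)=\beta\Big(\frac1{\bar m_{k+1}}-\bar m_{k-1}\Big)=\frac{\alpha\,x'(a)}{a+x}.
$$
We have $x'(a)<0$, because Cauchy's inequality is strict here. As $a\to\infty$, $x\to0$ by (10.1), and $J\to1$ by dominated convergence. We may therefore take $x$ as the variable of integration. Since $a+x=\bar m_{k+1}>0$, (10.1) yields
$$
\frac1\alpha\log J\ge\int_0^x\frac{s\,ds}{P(s)}.\tag{10.2}
$$

Put $\sigma^2=V+\frac49(k-1)\theta^2$ and $Q(s)=k\sigma^2+\alpha s^2/2$. The difference
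$$
Q(s)-P(s)=\frac\gamma2\Big(s^2-2k\theta s+\frac89k^2\theta^2\Big)
$$
changes sign, but its weighted primitive is a perfect square:
$$
F(x)=\int_0^xs\,\big(Q(s)-P(s)\big)\,ds=\frac\gamma8\,x^2\Big(x-\frac43k\theta\Big)^2\ge0.
$$
The function $u=1/(PQ)$ is positive and decreasing on $[0,\infty)$. Integrating by parts, we find
$$
\int_0^x\Big(\frac s{P(s)}-\frac s{Q(s)}\Big)ds=F(x)u(x)-\int_0^xF(s)\,u'(s)\,ds\ge0.
$$
Together with (10.2), this gives
$$
\log J\ge\int_0^x\frac{\alpha s\,ds}{Q(s)}=\log\Big(1+\frac{\alpha x^2}{2k\sigma^2}\Big).
$$
Equivalently, $H(g_a)=\frac k\alpha(J-1)\ge x^2/(2\sigma^2)$. By Lemma 5.1, for each $t>0$ there is $a$ with $L_G(t)=tx-H(g_a)$. Hence $L_G(t)\le\sigma^2t^2/2$, and (5.1) completes the proof. $\square$

## 11. Proof of Theorem 3.3

Let $1<\alpha\le3/2$, that is, $\beta\ge3$, and choose $\theta=b/2$. The next lemma is a variant of the binomial and Poisson comparison theorems of Bentkus [Be] and Pinelis [P1]. We give a direct proof.

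**Lemma 11.1.** *If $\beta\ge3$ and $S_n$ is as in Theorem 3.3, then $M_{S_n}(a)\le M_{G_V}(a)$ for all $a$.*

**Proof.** The process $(G_v)$ has Lévy measure $\theta^{-2}s^{-1}e^{-s/\theta}ds$ on $(0,\infty)$. By Taylor's formula, its generator is
$$
\mathcal Ah(y)=\int_0^\infty\big[h(y+s)-h(y)-sh'(y)\big]\frac{e^{-s/\theta}}{\theta^2s}\,ds=\frac12\,\mathbb E\,h''(y+U\xi).
$$
Here $U$ and $\xi$ are independent, with densities $2(1-u)$ on $(0,1)$ and $\theta^{-2}se^{-s/\theta}$ on $(0,\infty)$. Note that $\mathbb E\xi=2\theta=b$.

Let $h$ be any of the functions $h_s(y)=\mathbb E(y+G_s)_+^\beta$, $s\ge0$. As $\beta\ge3$, $h''$ is non-negative, non-decreasing, convex and of polynomial growth. In particular, $\mathcal Ah$ is convex. If $X\le b$ has mean zero and variance $v$, and is independent of $U$, then
$$
\begin{aligned}
\mathbb Eh(y+X)-h(y)&=\frac12\,\mathbb E\,X^2h''(y+UX)\le\frac v2\,\mathbb Eh''(y+Ub)\\
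&\le v\,\mathcal Ah(y)\le\int_0^v\mathbb E\,\mathcal Ah(y+G_r)\,dr=\mathbb Eh(y+G_v)-h(y).
\end{aligned}
$$
The second and third inequalities are Jensen's, and the last step is Dynkin's formula. Thus $\mathbb Eh_s(y+X)\le h_{s+v}(y)$.

Put $V_i=\sum_{j\le i}\mathbb E(X_j^2|\mathcal F_{j-1})$, which is $\mathcal F_{i-1}$-measurable. Applying the last bound conditionally on $\mathcal F_{i-1}$, we see that $h_{V-V_i}(a+S_i)$ is a supermartingale. Since $h_0\le h_s$ by Jensen's inequality,
$$
\mathbb Eh_0(a+S_n)\le\mathbb Eh_{V-V_n}(a+S_n)\le h_V(a).\qquad\square
$$

**Proof of Theorem 3.3.** By Lemmas 11.1 and 5.2 and Proposition 10.1,
$$
\sigma_\alpha^+(S_n)^2\le\sigma_\alpha^+(G_V)^2\le V+\frac{\beta-2}9\,b^2,
$$
which is (3.3). For $3/2<\alpha\le2$, Lemma 5.4 gives $\sigma_\alpha^+(S_n)^2\le\sigma_{3/2}^+(S_n)^2\le V+b^2/9$.

It remains to check optimality. Let $1<\alpha<2$, and let the $X_i$ be independent copies of the mean zero variable $X$ with values $b$ and $-\varepsilon$, where $0<\varepsilon<b$. Then $\mathbb EX^2=b\varepsilon$ and $\mathbb EX^3=b\varepsilon(b-\varepsilon)$. Both $S_n$ and $-S_n$ satisfy the assumptions with $V=nb\varepsilon$. By (3.2), after rescaling,
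$$
\sigma_\alpha^2(S_n)-V\longrightarrow\frac{\beta-2}9\Big(\frac{\mathbb EX^3}{\mathbb EX^2}\Big)^2=\frac{\beta-2}9\,(b-\varepsilon)^2\qquad(n\to\infty).
$$
Since $V\to\infty$, the coefficient of $V$ cannot be smaller than $1$. Letting $\varepsilon\to0$ then shows that the coefficient of $b^2$ cannot be smaller than $(\beta-2)/9$. $\square$
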